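# Lipschitz and $C^1$ models in nonsmooth critical point theory

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f=\Phi+\psi$ on a Banach space $X$, with $\Phi$ locally Lipschitz and $\psi$ convex, proper and lower semicontinuous. We construct a real-valued locally Lipschitz function whose sublevel sets are homotopy equivalent to those of $f$, whose critical points are critical for $f$ at the same level, and which inherits the Palais–Smale and Cerami conditions. If $\Phi\in C^1$ and $X^*$ is separable, this model is of class $C^1$ and has exactly the critical points of $f$. Among separable spaces, the assumption on $X^*$ is necessary. We also prove that a locally Lipschitz function satisfying the Cerami condition at every level satisfies the Palais–Smale condition after a homeomorphic change of variables. A local linking theorem and an application to variational–hemivariational inequalities follow.

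**Keywords** Nonsmooth critical point theory · Exact regularization · Cerami condition · Local linking · Variational–hemivariational inequalities

**Mathematics Subject Classification** 58E05 · 49J52 · 49J40

## 1 Introduction

The classical min–max theorems, such as the mountain pass theorem of Ambrosetti and Rabinowitz [1], concern a $C^1$ function $f$ on a Banach space $X$ that satisfies the Palais–Smale condition (PS). Discontinuous nonlinearities, variational inequalities and resonant problems have led to three enlargements of this setting:

(a) $f$ is only locally Lipschitz;

(b) a convex, lower semicontinuous term, which may take the value $+\infty$, is added to $f$;

(c) (PS) is replaced by the weaker Cerami condition (C).

Direction (a) is due to Chang [6] and direction (b) to Szulkin [26]. Motreanu and Panagiotopoulos [24] combined them by considering
$$f=\Phi+\psi, \tag{1}$$
with $\Phi$ locally Lipschitz and $\psi$ convex, proper and lower semicontinuous. Direction (c) goes back to Cerami [5] and to Bartolo, Benci and Fortunato [2]. It was joined with (a) by Kourogenis and Papageorgiou [18], and with both (a) and (b) by Livrea and Molica Bisci [22], whose paper is our starting point.

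In each setting the classical theorems have had to be proved again. In the presence of (b), this has often required extra hypotheses, such as a continuity property of $\psi$ in [20, 22] or a sign condition near the boundary of its domain in [21]. The metric theory of Degiovanni and Marzocchi [11] offers a common framework, at the price of passing to the epigraph and giving up derivatives.

One may ask instead whether $f$ can be *replaced* by a classical function on the same space. The closest result known to us is the regularization lemma of Ekeland and Lasry [14, Lemma 7], recently used in [15]; see [25] for a local counterpart. It employs the Moreau envelope, and it requires that $X$ be a Hilbert space and that $f+\mu\|\cdot\|^2$ be convex for some $\mu$. The method already fails for $f(x)=-|x|^{3/2}$ on $\mathbb R$, whose Moreau envelopes have a corner and a negative value at the origin. As regards (c), it is known that (C) is a Palais–Smale condition for a different metric [9], but that metric does not come from a norm.

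We show that (b) can always be removed, and that (c) can be removed when (C) holds at every level. Section 2 collects the tools. In Sect. 3 we prove that every function (1), on any Banach space, has a locally Lipschitz model. When $\Phi\in C^1$ and $X^*$ is separable, the model is of class $C^1$ (Theorem 3.1). No growth, compactness or semiconvexity assumption is made. In Sect. 4 we turn (C) into (PS) by a homeomorphism of $X$. In particular, *on a separable reflexive space, every Szulkin functional satisfying* (C) *has the same critical points, critical values and homotopy types of sublevel sets as a $C^1$ functional satisfying* (PS) (Theorem 4.2). Section 5 extends the local linking theorem of Brezis and Nirenberg [3] to the whole class (1) under (C), and applies it to the inequality studied in [22].

## 2 Some preliminaries

Throughout, $X$ is a real Banach space, $\overline B(x,t)$ is a closed ball, and $d(x,A)$ is the distance from $x$ to $A$, with $d(x,\emptyset)=+\infty$. For a locally Lipschitz function $u$, the symbols $u^0$ and $\partial u$ denote Clarke's directional derivative and gradient [7]. We write $\operatorname{lip}u(x)$ for the infimum of the Lipschitz constants of $u$ on neighbourhoods of $x$. Both $u^0$ and $\operatorname{lip}u$ are upper semicontinuous. Our structural hypothesis is

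$(\mathrm H_f)$ $f=\Phi+\psi$, with $\Phi:X\to\mathbb R$ locally Lipschitz and $\psi:X\to\mathbb R\cup\{+\infty\}$ convex, proper and lower semicontinuous.

Let $D=\{\psi<+\infty\}$. The slope of $f$ at $x\in D$ is
$$m_f(x)=\inf\{\mu\ge0:\ \Phi^0(x;z-x)+\psi(z)-\psi(x)\ge-\mu\|z-x\|\ \ \forall z\in X\}\in[0,+\infty], \tag{2}$$
and $m_f=+\infty$ outside $D$. Put
$$K(f)=\{m_f=0\},\qquad K_c(f)=K(f)\cap f^{-1}(c),\qquad f_c=\{f\le c\}.$$
Condition $(\mathrm{PS})_c$ requires every sequence with $f(x_n)\to c$ and $m_f(x_n)\to0$ to have a convergent subsequence. Condition $(\mathrm C)_c$ requires this only when $(1+\|x_n\|)m_f(x_n)\to0$. We omit $c$ if the condition holds for all $c\in\mathbb R$. These notions agree with those of [22]. They apply to a locally Lipschitz function $g$ by taking $\psi=0$, and then $m_g(x)=\sup_{\|v\|\le1}(-g^0(x;v))$.

To measure how close $(x,t)$ is to an almost critical point and its level, define
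$$\Delta_f(x,t)=\min\Big\{1,\ \inf_{y\in D}\big(m_f(y)+\|x-y\|+|f(y)-t|\big)\Big\}. \tag{3}$$
This function is 1-Lipschitz in each variable.

**Proposition 2.1** *The slope $m_f$ is lower semicontinuous, and $f$ is continuous on $\{m_f\le M\}$ for each real $M$. Hence $K(f)$ is closed, and $\Delta_f(x,t)=0$ if and only if $x\in K_t(f)$.*

*Proof* Let $x_n\to x$ and $m_f(x_n)\le M$. The inequality in (2), written at $x_n$ with $\mu=M$, passes to the limit and gives $x\in D$ and $m_f(x)\le M$. The choice $z=x$ gives $\limsup\psi(x_n)\le\psi(x)$. □

We shall use flows $\phi_t$ of locally Lipschitz fields $V:X\setminus Z\to X$, where $Z$ is closed and $\|V\|\le1$. A trajectory that ends in finite time converges to a point of $Z$. Moreover, $\phi_t(x')=x'+tV(x)+o(t)$ as $(t,x')\to(0,x)$. Hence, for $u$ locally Lipschitz and $\sigma$ continuous, $u^0(x;V(x))\le-\sigma(x)$ holds on $X\setminus Z$ if and only if $u$ decreases at rate at least $\sigma$ along every trajectory.

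The next lemma provides the kernel of our regularization.

**Lemma 2.1** *Let $\Phi$ be locally Lipschitz and $0<\epsilon\le1$. There exist a 1-Lipschitz function $R:X\to\,]0,\epsilon]$ and a function $\omega:X\times[0,+\infty[\,\to[0,+\infty]$ with the following properties.*

$(\mathrm w_1)$ *On $\{t<R(x)\}$, the function $\omega$ is finite, continuous, strictly increasing in $t$, and at least $t/(R(x)-t)$. Elsewhere it equals $+\infty$.*

$(\mathrm w_2)$ $\omega(x',t)\le\omega(x,t+\|x-x'\|)$.

$(\mathrm w_3)$ $\operatorname{diam}\partial\Phi(\overline B(x,t))\le\omega(x,t)$.

$(\mathrm w_4)$ *If $\Phi\in C^1$, then $\omega(x,0)=0$.*

*Proof* If $\Phi\in C^1$, put $\omega_0(x,t)=\operatorname{diam}\Phi'(\overline B(x,t))$. Otherwise, use a partition of unity to find a continuous $\Lambda\ge\operatorname{lip}\Phi$, and put $\omega_0(x,t)=2\sup_{\overline B(x,t)}\Lambda$. In both cases $\omega_0$ is nondecreasing in $t$, satisfies $(\mathrm w_2)$–$(\mathrm w_4)$, and is finite and continuous at each $(x,0)$. Thus
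$$R(x)=\min\big\{\epsilon,\ \tfrac12\sup\{t:\omega_0(x,t)<+\infty\}\big\}$$
is positive and 1-Lipschitz. For $t<R(x)$ define
$$\omega(x,t)=\int_1^2\omega_0(x,st)\,ds+\frac t{R(x)-t}.$$
Each term satisfies $(\mathrm w_2)$ and is continuous in $t>0$, which gives joint continuity for $t>0$. The other assertions follow from the properties of $\omega_0$. □

Let $\rho<R(x)$, $y,z\in D\cap\overline B(x,\rho)$ and $s\in[0,1]$. Lebourg's mean value theorem and $(\mathrm w_3)$ give
$$f(y+s(z-y))\le(1-s)f(y)+sf(z)+2s\rho\,\omega(x,\rho), \tag{4}$$
$$|\Phi(z)-\Phi(x)-\Phi^0(x;z-x)|\le\rho\,\omega(x,\rho). \tag{5}$$
Put $W(x,\rho)=\int_0^\rho\omega(x,t)\,dt$. This function is convex in $\rho$ and is finite exactly when $\rho<R(x)$. It satisfies
$$W(x',\rho)\le\int_h^{\rho+h}\omega(x,t)\,dt\le W(x,\rho+h),\qquad h=\|x-x'\|, \tag{6}$$
$$W(x,j\rho)+i\rho\,\omega(x,\rho)\le W(x,(i+j)\rho),\qquad i,j\ge1. \tag{7}$$

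We also need the following approximation theorem; see [16] and [17, Sect. 1].

**Theorem 2.1** *If $X^*$ is separable, there is $C_0\ge1$ such that every $\ell$-Lipschitz function $X\to\mathbb R$ is a uniform limit of $C_0\ell$-Lipschitz functions of class $C^1$.*

When $X^*$ is not separable we set $C_0=1$. Smoothing with control of the derivative along a vector field is classical in finite dimensions [27]. The gluing in the next proof follows [16, 17].

**Lemma 2.2** *Let $u:X\to\mathbb R$ be locally Lipschitz, and let $\eta:X\to[0,1]$ be continuous with zero set $Z$. Let $V$ and $a$ be continuous on $X\setminus Z$, with $\|V\|\le1$ and $u^0(x;V(x))\le a(x)$. Then there is a locally Lipschitz $g:X\to\mathbb R$, equal to $u$ on $Z$, such that*
$$u-\eta<g<u,\qquad g^0(x;V(x))\le a(x)+\eta(x)\qquad\text{on }X\setminus Z. \tag{8}$$
*Suppose also that $X^*$ is separable and that $L:X\setminus Z\to\,]0,+\infty]$ is lower semicontinuous, with $L>\operatorname{lip}u$. Then one can arrange that $g\in C^1(X\setminus Z)$, that $\|g'\|\le C_0L+\eta$ there, and that $\operatorname{lip}g\le(C_0+2)\operatorname{lip}u$ on $Z$.*

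*Proof* The function $\eta_0(x)=\inf_y(\eta(y)+\|x-y\|)\le\eta(x)$ is 1-Lipschitz and vanishes exactly on $Z$. So $g=u-\eta_0^2/2$ proves the first assertion.

Now let $X^*$ be separable. Fix $p\notin Z$, put $v=V(p)$, and choose $\ell$ with
$$\operatorname{lip}u(p)<\ell<\min\{L(p),\ \operatorname{lip}u(p)+\eta(p)\}.$$
Take an open ball $B_p$ about $p$ of radius less than $d(p,Z)/2$. If it is small enough, then $u$ is $\ell$-Lipschitz on the doubled ball, $L>\ell$ and $\eta>\eta(p)/2$ on $B_p$, and for all small $t>0$
$$\frac{u(x+tv)-u(x)}t+2t+C_0\ell\|V(x)-v\|\le a(x)+\frac{\eta(x)}2\qquad\forall x\in B_p .$$
Extend $u$ from the doubled ball to an $\ell$-Lipschitz function on $X$. Approximate the extension within $t^2$ by a function $h$ as in Theorem 2.1, and put
$$g_{p,t}(x)=\frac1t\int_0^th(x+sv)\,ds .$$
This function is $C^1$ and $C_0\ell$-Lipschitz, and $g_{p,t}'(x)v=(h(x+tv)-h(x))/t$. Hence $g_{p,t}'V\le a+\eta/2$ on $B_p$. Also $g_{p,t}\to u$ uniformly on $B_p$ as $t\to0$.

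Choose points $p_1,p_2,\dots$ whose halved balls cover $X\setminus Z$. Theorem 2.1, applied to the norm, yields Lipschitz $C^1$ functions $b_n:X\to[0,1]$ that are supported in $B_{p_n}$ and equal 1 on the halved ball. The functions $\chi_n=b_n\prod_{j<n}(1-b_j)$ form a locally finite partition of unity on $X\setminus Z$. Subtracting a constant from a suitable $g_{p_n,t}$, we obtain $g_n$ with
$$0<u-g_n\le\frac{2^{-n-2}\eta(p_n)}{1+\sup\|\chi_n'\|}\quad\text{on }B_{p_n}.$$
Put $g=\sum\chi_ng_n$ off $Z$ and $g=u$ on $Z$. Off $Z$ we have
$$g'=\sum\chi_ng_n'+\sum(g_n-u)\chi_n',$$
and the last sum has norm at most $\eta/2$. This proves (8) and the bound on $g'$.

Finally, if $x\to x_0\in Z$, the centres of the balls containing $x$ tend to $x_0$. Therefore $\limsup\|g'(x)\|\le C_0\operatorname{lip}u(x_0)$. Since $g-u$ is continuous and vanishes on $Z$, restricting it to segments shows that $\operatorname{lip}(g-u)(x_0)\le(C_0+1)\operatorname{lip}u(x_0)$. □

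## 3 Existence of models

A *descent homotopy* for $f$ is a continuous map $\alpha:[0,1]\times D\to D$ such that $\alpha(0,x)=x$, and $f(\alpha(t,x))<f(x)$ whenever $\alpha(t,x)\ne x$. Here and below, all sets carry the norm topology. Our main result is the following.

**Theorem 3.1** *Let $(\mathrm H_f)$ hold and let $0<\epsilon\le1$. There exist a locally Lipschitz function $g:X\to\mathbb R$ and a continuous map $P:X\to D$, with $\|P(x)-x\|\le3d(x,D)+5\epsilon$, having the following properties.*

$(\mathrm i_1)$ *If $x\in K(f)$, then $P(x)=x$ and $g(x)=f(x)$. Otherwise $f(P(x))<g(x)<f(x)$.*

$(\mathrm i_2)$ $m_g(x)\ge\frac16\Delta_f(x,g(x))$ *for all $x\in X$.*

$(\mathrm i_3)$ *There are descent homotopies for $g$ and for $f$ which fix $K(f)$ and end at $P$ and $P|_D$, respectively.*

$(\mathrm i_4)$ *If $X^*$ is separable, then $g$ is of class $C^1$ outside $K(f)$.*

$(\mathrm i_5)$ *If $X^*$ is separable and $\Phi\in C^1$, then $g\in C^1(X)$, $K(g)=K(f)$, and*
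$$\|g'(x)\|\le(2C_0+1)m_f(x),\qquad f(x)-g(x)\le m_f(x)\qquad\forall x\in D.$$

We call $g$ a *model* of $f$. The construction starts from the envelope
$$e(x)=\inf_{y\in X}J(x,y),\qquad J(x,y)=f(y)+W(x,8\|x-y\|). \tag{9}$$
Kernels depending on the base point have been used for approximation purposes, for instance in [4]. Ours is tuned to the oscillation of $\partial\Phi$. As a result, although the infimum in (9) need not be attained, all almost minimizing points share a direction of descent.

Write $K=K(f)$, $\Delta=\Delta_f$, $d(x)=d(x,D)$ and $U=\{8d<R\}$. Clearly $e\le f$. For $y,z\in D$ and $s\in[0,1]$, the competitor $y+s(z-y)$ and (6) give
$$e(x+s(z-x))\le f(y+s(z-y))+\int_h^{8(1-s)\|x-y\|+h}\omega(x,t)\,dt,\qquad h=s\|z-x\|. \tag{10}$$
Call $\{y_n\}$ *minimizing for* $x\in U$ if $J(x,y_n)\to e(x)$. The limits of $\|x-y_n\|$ along such sequences form a nonempty compact set. Let $q(x)$ and $r(x)$ be its least and greatest elements. When $x$ is fixed, we drop it from $q,r,\omega$ and $W$.

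**Lemma 3.1** *The function $e$ is finite and locally Lipschitz on $U$. If $x_n\to x\in U$ and $J(x_n,y_n)-e(x_n)\to0$, then $\{y_n\}$ is minimizing for $x$. Moreover, $r$ is upper semicontinuous, $8r<R$, and*
$$\operatorname{lip}e(x)\le9\,\omega(x,8r(x)). \tag{11}$$

*Proof* Fix $x_0\in U$, put $R_0=R(x_0)$, and pick $y_0\in D$ with $8\|x_0-y_0\|<R_0$. Then $e\le J(\cdot,y_0)$ is bounded above near $x_0$. For $x$ near $x_0$, finiteness of $J(x,y)$ forces $y\in\overline B(x_0,R_0/2)$. On this ball $f$ is bounded below, by (5) and because $\psi$ has a continuous affine minorant.

Hence $e$ is bounded near $x_0$, and $W(x,8\|x-y\|)$ is bounded on the pairs with $x$ near $x_0$ and $J(x,y)\le e(x)+1$. Since
$$W(x,tR(x))\ge R(x)\int_0^t\frac s{1-s}\,ds,$$
after shrinking the neighbourhood these pairs satisfy $8\|x-y\|\le\vartheta R_0$ for a fixed $\vartheta<1$. With $h=\|x-x'\|$, (6) gives
$$J(x',y)\le J(x,y)+9h\,\omega(x,8\|x-y\|+9h). \tag{12}$$
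By $(\mathrm w_2)$, the last factor stays bounded for $x,x'$ close to $x_0$. This proves the Lipschitz property and the assertion on sequences. The latter implies that $r$ is upper semicontinuous.

To obtain (11), take distinct $x_n,x_n'\to x$, and apply (12) with points $y_n$ such that $J(x_n,y_n)\le e(x_n)+\|x_n-x_n'\|^2$. □

**Lemma 3.2** *Let $x\in U$. If $r(x)=0$, then $x\in D$ and $e(x)=f(x)$. If $r(x)>0$ and $x\in D$, then*
$$5\,\omega(x,8r(x))\le m_f(x),\qquad f(x)-e(x)\le\tfrac12m_f(x).$$
*In particular, $r=0$ and $e=f$ on $K$.*

*Proof* If $r=0$, minimizing sequences converge to $x$, and lower semicontinuity gives $f(x)\le e(x)$.

Let $r>0$ and $m=m_f(x)<+\infty$. Take a minimizing sequence with $\|x-y_n\|\to r$. By (2) and (5),
$$f(x)-e(x)\le f(x)-\lim f(y_n)\le r(m+\omega(r)).$$
Apply (4) in the inequality $e(x)\le J(x,y_n+s(x-y_n))$ and let $n\to\infty$. This gives
$$W(8r)-W(8(1-s)r)\le sr(m+3\omega(r)).$$
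Letting $s\to0^+$ yields $8\omega(8r)\le m+3\omega(r)$. Both claims follow, because $r<1/8$. □

**Lemma 3.3** *For every $x\in U\setminus K$ there is $z\in D$ such that*
$$e^0(x;z-x)<-\tfrac13\Delta(x,e(x))\|z-x\|.$$
*If $x\notin D$, one can take $\|z-x\|<R(x)/8$.*

*Proof* Put $\delta=\Delta(x,e(x))>0$ and fix any $z\in D$. Since $e$ is Lipschitz near $x$, there are $x_n\to x$ and $s_n\to0^+$ with
$$\frac{e(x_n+s_n(z-x_n))-e(x_n)}{s_n}\to e^0(x;z-x).$$
Pick $y_n$ with $J(x_n,y_n)\le e(x_n)+s_n^2$, and set $\rho_n=\|x_n-y_n\|$, $h_n=s_n\|z-x_n\|$. By Lemma 3.1 we may assume that $\rho_n\to\rho\in[q,r]$ and $f(y_n)\to e(x)-W(8\rho)$. From (10),
$$e^0(x;z-x)\le\limsup_n\frac{f(y_n+s_n(z-y_n))-f(y_n)+I_n}{s_n}, \tag{13}$$
where
$$I_n=\int_{h_n}^{8(1-s_n)\rho_n+h_n}\omega(x_n,t)\,dt-W(x_n,8\rho_n).$$

Suppose first that $r=0$. Then $y_n\to x$ and $\psi(y_n)\to\psi(x)$. The continuity of $\omega$ at $(x,0)$ gives
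$$I_n\le\int_0^{h_n}\big(\omega(x_n,8\rho_n+t)-\omega(x_n,t)\big)\,dt=o(s_n).$$
Hence $e^0(x;z-x)\le\Phi^0(x;z-x)+\psi(z)-\psi(x)$ for all $z\in D$. Since $e(x)=f(x)$, we have $m_f(x)\ge\delta$, and (2) provides the required $z$.

Suppose now that $r>0$, which is always the case when $x\notin D$. Put $\zeta=\|z-x\|$ and $\bar\zeta=\max\{\zeta,r\}$, and assume $\zeta<R(x)$. Replacing the lower limit in $I_n$ by 0 shows that $\limsup I_n/s_n\le(\zeta-8\rho)\omega(8\rho)$. Thus, by (4) and (13),
$$e^0(x;z-x)\le f(z)-e(x)+W(8\rho)+2\bar\zeta\omega(\bar\zeta)+(\zeta-8\rho)\omega(8\rho).$$
Let $z$ run through a minimizing sequence $\{z_j\}$ with $\|z_j-x\|\to r$, so that $f(z_j)\to e(x)-W(8r)$. We may assume that the corresponding numbers $\rho$ converge, and we again call the limit $\rho$. Then
$$\limsup_je^0(x;z_j-x)\le2r\omega(r)-E,\qquad E=W(8r)-W(8\rho)-(r-8\rho)\omega(8\rho).$$
The tangent line to $W$ at $8\rho$ lies below $W$. Evaluating it at $r$ gives $E\ge W(8r)-W(r)\ge7r\omega(r)$. Evaluating it at $8r$ gives $E\ge7r\omega(8\rho)\ge7r\omega(8q)$. Consequently,
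$$\limsup_je^0(x;z_j-x)\le-\tfrac57E\le-5r\,\omega(8q). \tag{14}$$

It remains to compare $\omega(8q)$ with $\delta$. Take a minimizing sequence $\{w_n\}$ with $\|x-w_n\|\to q$. By Ekeland's principle [13] we may assume that
$$J(x,w)\ge J(x,w_n)-\epsilon_n\|w-w_n\|\quad\forall w\in X,$$
where $\epsilon_n\to0$. Testing this along segments issuing from $w_n$ gives $m_f(w_n)\le8\omega(8\|x-w_n\|)+\epsilon_n$. Since $8q<1$ and $\omega(t)\ge t$, it follows that
$$\delta\le8\omega(8q)+q+W(8q)\le10\,\omega(8q).$$
So the right-hand side of (14) is at most $-r\delta/2$, and $z=z_j$ works for large $j$. □

**Lemma 3.4** *There is a continuous map $Q:U\to D$, equal to the identity on $K$, such that $\|Q(x)-x\|<R(x)/4$ and $f(Q(x))\le e(x)$. Every point $w$ of the segment $[x,Q(x)]$ satisfies $e(w)\le e(x)$. If $x\in D$ and $w\ne x$, it also satisfies $f(w)<f(x)$.*

*Proof* For $x\in U$ consider the convex, lower semicontinuous function
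$$F_x(z)=\Phi(x)+\Phi^0(x;z-x)+\psi(z)+W(x,4\|z-x\|).$$
By (5) and (7),
$$f(z)+W(x,3\|z-x\|)\le F_x(z)\le f(z)+W(x,5\|z-x\|). \tag{15}$$
Define the closed convex set
$$T(x)=\{z:\ F_x(z)+2r(x)\omega(x,r(x))\le e(x)\},$$
and call $z$ *strict* if the inequality is strict. If $r=0$, then $x\in T(x)$. If $r>0$, a minimizing sequence with $\|z_j-x\|\to r$ eventually consists of strict points, because $W(5r)+2r\omega(r)<W(8r)$. Thus $T(x)\ne\emptyset$ and $d(x,T(x))\le r(x)$.

We claim that $T$ is lower semicontinuous at each $x_0\in U$. If $T(x_0)$ has a strict point, then strict points are dense in it by convexity. Each of them belongs to $T(x)$ for $x$ near $x_0$, since the left-hand side of the defining inequality is upper semicontinuous in $x$.

If there is no strict point, then $r(x_0)=0$ and $T(x_0)=\{x_0\}$. Indeed, the midpoint of $x_0$ and any other element would be strict, as $\omega$ is strictly increasing. In this case
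$$d(x_0,T(x))\le\|x-x_0\|+r(x)\to0\quad\text{as }x\to x_0.$$

The claim is proved, so Michael's theorem [23] gives a continuous selection $Q$ of $T$. For $x\in K$ we have $F_x(z)\ge f(x)+W(x,4\|z-x\|)$, whence $Q(x)=x$.

Put $z=Q(x)$, $\zeta=\|z-x\|$ and $w=x+s(z-x)$. Finiteness of $F_x(z)$ gives $4\zeta<R(x)$, and (15) gives
$$f(z)+W(3\zeta)+2r\omega(r)\le e(x).$$
Use (10) along a minimizing sequence with $\|x-y_n\|\to r$. By (4), (7) and the convexity of $W$,
$$e(w)\le(1-s)e(x)+s\big(f(z)+W(\zeta)+2\zeta\omega(\zeta)+2r\omega(r)\big)\le e(x).$$
Finally, if $x\in D$, then
$$f(w)+W(3\|w-x\|)\le F_x(w)\le(1-s)f(x)+se(x)\le f(x).\qquad\square$$

*Proof of Theorem 3.1* Put $\beta=d-R/16$ and $N=\{\beta\le0\}$. Then $D\subseteq\operatorname{int}N$ and $N\subseteq U$. If $x\in N$ and $w=x+s(Q(x)-x)$, then $d(w)\le(1-s)R(x)/16$ and $R(w)\ge(1-s/4)R(x)$. Hence $[x,Q(x)]\subseteq N$.

*Step 1: a vector field.* For each $x\notin K$ there is a unit vector $v$ such that
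$$e^0(x;v)<-\tfrac13\Delta(x,e(x))\ \text{ if }\beta(x)\le0,\qquad d^0(x;v)<-\tfrac12\ \text{ if }\beta(x)\ge0. \tag{16}$$
Indeed, $d$ is convex, so $d^0(x;z-x)\le-d(x)$ for $z\in D$. If $\beta(x)>0$, take the direction of any $z\in D$ with $\|z-x\|<2d(x)$. If $\beta(x)\le0$, take the direction given by Lemma 3.3, and note that $R(x)/8=2d(x)$ when $\beta(x)=0$.

The conditions (16) are convex in $v$ and persist near $x$. A partition of unity therefore gives a locally Lipschitz field $V$ on $X\setminus K$, with $\|V\|\le1$, such that $v=V(x)$ satisfies (16). Let $\phi_t$ be its flow.

*Step 2: extension to $X$.* We have $\beta^0(x;V(x))<-1/3$ on a neighbourhood of $\{\beta\ge0\}$. Thus trajectories cannot leave $N$, and the trajectory of $x\notin N$ enters $N$ at a time $\tau(x)\le3d(x)$, at a point $\pi(x)$. On $N$ put $\tau=0$ and $\pi=\mathrm{id}$.

If $\beta(x_0)\ge0$, the function $(t,x)\mapsto\beta(\phi_t(x))$ is Lipschitz near $(\tau(x_0),x_0)$ and decreases in $t$ at rate at least $1/3$. Its zero is therefore a Lipschitz function of $x$, whose positive part is $\tau$. So $\tau$ and $\pi$ are locally Lipschitz on $X$, and so is
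$$u=e\circ\pi+\tau.$$
We have $u=e$ on $N$, $u\le f$ on $X$, and $u=f$ on $K$. The continuous function $\sigma(x)=\Delta(x,u(x))\le1$ vanishes exactly on $K$. Along the flow, $u$ decreases at rate 1 outside $N$ and at rate at least $\sigma/3$ in $N$. Hence
$$u^0(x;V(x))\le-\tfrac13\sigma(x)\qquad\forall x\notin K.$$

*Step 3: definition of $g$ and $P$.* Let $\theta(x)=\min\{\epsilon,d(x,K)/2\}$. For $t\in[0,1]$ put $S_t(x)=\phi_{t\theta(x)}(x)$ off $K$ and $S_t(x)=x$ on $K$. This is a continuous homotopy, and
$$\eta=\min\{\sigma/8,\ u-u\circ S_1\}$$
is continuous with zero set $K$. Let $g$ be given by Lemma 2.2 with $a=-\sigma/3$, and put $P=Q\circ\pi\circ S_1$. Then
$$\|P(x)-x\|\le\epsilon+3(d(x)+\epsilon)+\epsilon/4.$$
For $x\notin K$,
$$f(P(x))\le e(\pi(S_1(x)))\le u(S_1(x))\le u(x)-\eta(x)<g(x)<u(x)\le f(x), \tag{17}$$
which proves $(\mathrm i_1)$. By (8), $g^0(x;V(x))\le-\frac5{24}\sigma(x)$, while $\Delta(x,g(x))\le\frac98\sigma(x)$. This proves $(\mathrm i_2)$.

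*Step 4: the homotopies.* For $g$, follow the flow from $x$ to $S_1(x)$, then on to $y=\pi(S_1(x))$, and then follow the segment $[y,Q(y)]$. The function $g$ decreases strictly along the flow. If $x\notin K$, then on the segment we have $g\le u=e\le e(y)<g(x)$, by Lemma 3.4 and (17).

For $f$ and $x\in D$, follow the segment $[x,Q(x)]$ and then the path $t\mapsto Q(\pi(S_t(x)))$. Lemma 3.4 covers the segment. On the path, for $x\notin K$ and $t>0$,
$$f(Q(\pi(S_t(x))))\le u(S_t(x))<u(x)\le f(x).$$
Both homotopies fix $K$, so $(\mathrm i_3)$ holds.

*Step 5: smoothness.* If $X^*$ is separable, use the second part of Lemma 2.2 in Step 3. The choice $L=+\infty$ gives $(\mathrm i_4)$.

If also $\Phi\in C^1$, then (11), $(\mathrm w_4)$ and Lemma 3.2 show that
$$\operatorname{lip}u\le\tfrac95m_f,\qquad f-u\le\tfrac12m_f\qquad\text{on }D.$$
By Proposition 2.1 we may therefore take $L=2m_f$. Then $\operatorname{lip}g=0$ on $K$. Hence $g'$ exists and vanishes on $K$, and it is continuous at these points because $\operatorname{lip}g$ is upper semicontinuous. So $g\in C^1(X)$, and $K(g)=K$ by $(\mathrm i_2)$. On $D$ we have $\sigma\le m_f+f-u\le\frac32m_f$, so $\eta\le\frac12m_f$. The estimates in $(\mathrm i_5)$ follow. □

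**Corollary 3.1** *Let $g$ be a model of $f$.*

1. *$K_c(g)\subseteq K_c(f)$ for every $c$, and each of the conditions $(\mathrm{PS})_c$ and $(\mathrm C)_c$ passes from $f$ to $g$. Under the assumptions of $(\mathrm i_5)$, the converse statements hold too.*
2. *For real $a\le b$, the inclusion $(f_b,f_a)\subseteq(g_b,g_a)$ is a homotopy equivalence. So is $(f_c,f_c\setminus\{x\})\subseteq(g_c,g_c\setminus\{x\})$ for $x\in K_c(f)$. In particular, $f$ and $g$ have the same critical groups.*

*Proof* If $m_g(x)<1/6$, then $(\mathrm i_2)$ and Proposition 2.1 provide $y\in D$ with
$$m_f(y)+\|x-y\|+|f(y)-g(x)|\le7m_g(x).$$
This gives the inclusion of critical sets. It also shows that every Palais–Smale or Cerami sequence of $g$ is asymptotic in norm to such a sequence of $f$ at the same level. Under $(\mathrm i_5)$, every such sequence of $f$ is itself one of $g$. In part 2, $P$ is a homotopy inverse by $(\mathrm i_1)$ and $(\mathrm i_3)$. □

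*Remark 3.1* By $(\mathrm i_1)$, the functions $f$ and $g$ have the same min–max value over any family of sets that is stable under $P$. Moreover, relaxed boundary conditions become strict away from the critical set. Namely, if $\sup_Bf\le c\le\inf_Ff$, then $g<c$ on $B\setminus K(f)$ and $g>c$ on $P^{-1}(F)\setminus K(f)$.

*Remark 3.2* Suppose that a compact group acts continuously on $X$ by linear isometries and leaves $\Phi$ and $\psi$ invariant. Average $\Lambda$, $Q$, $V$ and $g$ with respect to Haar measure as each is constructed. The conditions defining them are convex and invariant. So $g$ can be taken invariant, with $P$ and the homotopies equivariant.

*Remark 3.3* The assertion $(\mathrm i_5)$ is sharp in three respects.

*The assumption on $X^*$.* Let $X$ be separable, $\Phi=0$, and $\psi$ the indicator function of $\{0\}$. Suppose that $g\in C^1(X)$ satisfies $(\mathrm i_1)$ and $(\mathrm i_2)$. Then $g\ge0=g(0)$, and $\|g'(x)\|\ge1/6$ for $\|x\|\ge1$. Ekeland's principle gives $g(x)\ge1/6$ for $\|x\|\ge2$. Hence $((1/6-g)^+)^2$ is a $C^1$ bump function, which forces $X^*$ to be separable [12, Theorem II.5.3].

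*The assumption on $\Phi$.* Let $\psi=0$ and $\Phi(x)=x\sin\log|x|$ on $\mathbb R$, with $\Phi(0)=0$. There are critical points $x_n\to0$ with $f(x_n)/x_n=(-1)^n/\sqrt2$. So no function equal to $f$ on $K(f)$ is differentiable at 0.

*The class $C^1$.* Let $\Phi(x)=-x^2$ and $\psi(x)=x^2+\int_0^xt\sin\log|t|\,dt$. The points $x_n=\exp(-n\pi)$ are critical, and $f(x_n)=(-1)^{n+1}x_n^2/5$. So no $C^2$ function equals $f$ on $K(f)$, although $\Phi$ is a polynomial.

## 4 From the Cerami condition to the Palais–Smale condition

We now deal with direction (c). The idea is to stretch the values of the function by a factor that grows like $\|x\|$, slowly enough to keep a given descent field.

**Theorem 4.1** *Let $g:X\to\mathbb R$ be locally Lipschitz and satisfy* (C). *There is a homeomorphism $H$ of $X$, equal to the identity near $K(g)$, such that $g\circ H$ is locally Lipschitz, satisfies* (PS), *and has $K(g\circ H)=K(g)$. If $X^*$ is separable and $g\in C^1$, one can also arrange that $g\circ H\in C^1$.*

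*Proof* Put $\sigma(x)=\frac12\Delta_g(x,g(x))$. This continuous function vanishes exactly on $K(g)$, and $\sigma<m_g$ elsewhere. A partition of unity gives a locally Lipschitz field $V$ on $X\setminus K(g)$ with $\|V\|\le1$ and $g^0(x;V(x))\le-\sigma(x)$. Choose a $C_0$-Lipschitz function $\nu$ with $1+\|x\|\le\nu(x)\le2+\|x\|$, of class $C^1$ if $X^*$ is separable.

By (3) and (C), every sequence such that
$$\{g(x_n)\}\text{ is bounded},\qquad\nu(x_n)\sigma(x_n)\to0 \tag{18}$$
has a convergent subsequence. So for each $M$ there is $\delta_M>0$ such that $\nu\sigma\ge\delta_M$ wherever $|g|\le M$ and $\nu\ge1/\delta_M$. Any smaller number has the same property. Hence there is a smooth $\delta:\mathbb R\to\,]0,1]$ such that
$$\nu(x)\delta(g(x))\ge1\quad\Longrightarrow\quad\nu(x)\sigma(x)\ge\delta(g(x)). \tag{19}$$

Choose a smooth function $b$ with $b(t)=t$ near 0, $tb(t)>0$ for $t\ne0$, and $2C_0|b|\le\delta$. Choose a smooth $\kappa:\mathbb R\to[0,1]$ that equals 0 on $]-\infty,2]$ and 1 on $[3,+\infty[$. For $s\ge1$, solve
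$$s\,\partial_sY=-\kappa(s\delta(Y))\,b(Y),\qquad Y(1,c)=c.$$
The right-hand side is smooth and bounded, so each $Y(s,\cdot)$ is an increasing diffeomorphism of $\mathbb R$. Its inverse $\chi(s,\cdot)$ satisfies
$$s\,\partial_s\chi(s,t)=\kappa(s\delta(t))\,b(t)\,\partial_t\chi(s,t).$$
Moreover, $\chi(s,t)$ has the sign of $t$, $|\chi(s,t)|\ge|t|$, and $\chi(s,t)=t$ when $s\delta(t)\le2$.

Let $|c|\le M$. Then $|Y|\le M$, so the factor $\kappa$ equals 1 for large $s$, and $Y(s,c)\to0$ uniformly in $c$. From some point on $b(Y)=Y$, and $sY(s,c)$ no longer depends on $s$. Thus $\partial_cY\le C_M/s$ for a constant $C_M$, that is,
$$\partial_t\chi(s,t)\ge s/C_M\qquad\text{whenever }|\chi(s,t)|\le M. \tag{20}$$

Define $\tilde g(x)=\chi(\nu(x),g(x))$. This function has the required regularity. It equals $g$ on the open set $O=\{\nu\,\delta(g)<2\}$, which contains $K(g)$ by (19). Off $K(g)$, the chain rule and (19) give
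$$\tilde g^0(x;V(x))\le\partial_t\chi\,\Big(-\sigma+\frac{C_0\kappa|b|}\nu\Big)\le-\frac\sigma2\,\partial_t\chi<0.$$
Hence $K(\tilde g)=K(g)$. By (20), every Palais–Smale sequence of $\tilde g$ satisfies (18). So $\tilde g$ satisfies (PS).

It remains to construct $H$. Both $g$ and $\tilde g$ decrease strictly along each maximal trajectory of $V$. We claim that they have the same limit at either end. If $g$ has an infinite limit, this follows from the sign and size of $\chi$. If the end is reached in finite time, the trajectory converges to a point of $K(g)\subseteq O$.

In the remaining case, $\sigma$ is integrable along a half-trajectory on which $g$ is bounded. If this half-trajectory eventually stayed outside $O$, then (19) would give $\sigma\ge c'/(1+|t|)$ there for some $c'>0$, which is impossible. So it meets $O$ at arbitrarily large $|t|$, and the claim follows.

Therefore, for each $x\notin K(g)$, there is a unique point $H(x)$ on its trajectory with $g(H(x))=\tilde g(x)$. By strict monotonicity it depends continuously on $x$. It equals $x$ on $O\setminus K(g)$, so $H$ extends by the identity to $K(g)$. Exchanging $g$ and $\tilde g$ gives a continuous inverse. □

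Combining this with Theorem 3.1 and Corollary 3.1 yields the following.

**Theorem 4.2** *Let $f$ satisfy $(\mathrm H_f)$ and* (C). *Then there is a locally Lipschitz function $\tilde g:X\to\mathbb R$ satisfying* (PS) *such that $K_c(\tilde g)\subseteq K_c(f)$ for all $c$, and $(\tilde g_b,\tilde g_a)$ is homotopy equivalent to $(f_b,f_a)$ for all real $a\le b$. If $X^*$ is separable and $\Phi\in C^1$, one can take $\tilde g\in C^1(X)$ with $K_c(\tilde g)=K_c(f)$ for all $c$.*

## 5 An application

The local linking theorem of Brezis and Nirenberg [3, Theorem 4] was extended to functions of type (1) in [21], under (PS) and a positivity condition near the boundary of $D$. The version in [15] allows a weaker kind of compactness, but it concerns a special class of semiconvex functionals on Hilbert spaces. With a model at hand, no structural assumption beyond $(\mathrm H_f)$ is needed. The homological use of local linking in the proof goes back to Liu [19].

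We use the second deformation lemma in the following form (see [10] and [8, Theorem 2.6]). *If a locally Lipschitz function $g$ satisfies* (PS), *the set $K_a(g)$ is finite, and $]a,b]$ contains no critical value, then the inclusion $g_a\subseteq g_b$ is a homotopy equivalence.* By Theorem 4.1, condition (C) suffices.

**Theorem 5.1** *Let $X=X_1\oplus X_2$, with $X_1$ closed and $\dim X_2<+\infty$. Let $f$ satisfy $(\mathrm H_f)$ and* (C), *with $-\infty<\inf f<0$. Suppose that, for some $\rho>0$,*
$$f\ge0\ \text{ on }B_1=X_1\cap\overline B(0,\rho),\qquad f\le0\ \text{ on }B_2=X_2\cap\overline B(0,\rho).$$
*Then $f$ has at least two nonzero critical points.*

*Proof* Let $g$ and $P$ be as in Theorem 3.1. Then $g$ satisfies (C), and $\inf g=\inf f=:a$. By Theorem 4.1 and Ekeland's principle, $g$ has a minimum point $x_0$. It lies in $K_a(f)$, and $x_0\ne0$ because $f(0)=0$.

Suppose that $K(f)\subseteq\{0,x_0\}$. Then $g_a=\{x_0\}$. By the deformation lemma, $g_b$ is contractible for $a\le b<0$, and $g_0\subseteq g_b$ is a homotopy equivalence for $b>0$. Passing to direct limits in singular homology, we find that $\{g<0\}$ and $g_0$ both have the homology of a point. Thus
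$$H_*(g_0,\{g<0\})=0. \tag{21}$$

Put $\Sigma_i=\{x\in X_i:\|x\|=\rho\}$. By $(\mathrm i_1)$, we have $g<0$ on $\Sigma_2$. Also $f(P(x))<0$ for $x\in g_0$, unless $x=0\in K(f)$, in which case $P(x)=0$. So there are maps of pairs
$$(B_2,\Sigma_2)\hookrightarrow(g_0,\{g<0\})\xrightarrow{\ P\ }(X\setminus\Sigma_1,\ X\setminus B_1).$$
At each time, the descent homotopy for $f$ either leaves a point of $B_2$ in place or sends it into $\{f<0\}\subseteq X\setminus B_1$. The composite map is therefore homotopic to the inclusion, as a map of pairs.

This inclusion induces an isomorphism in homology, as one sees by excising the complement of the open set $(B_1\setminus\Sigma_1)+X_2$. Since $H_*(B_2,\Sigma_2)\ne0$, this contradicts (21). □

Now let $\Omega\subset\mathbb R^N$, $N\ge3$, be a smooth bounded domain, and equip $X=H_0^1(\Omega)$ with the norm $\|u\|=\|\nabla u\|_2$. Let $\lambda_1<\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$, with orthogonal eigenfunctions $\varphi_i$. Fix $s$ with $\lambda_s<\lambda_{s+1}$, and put $X_2=\operatorname{span}\{\varphi_1,\dots,\varphi_s\}$ and $X_1=X_2^\perp$.

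Let $\mathcal C\subseteq X$ be nonempty, closed and convex. Let $G:\mathbb R\to\mathbb R$ be locally Lipschitz and satisfy

$(\mathrm g_1)$ $|G'(\xi)|\le a(1+|\xi|^{p-1})$ a.e., for some $a>0$ and $2<p<2N/(N-2)$.

With $\mathcal G(u)=\int_\Omega G(u)\,dx$, the problem considered in [22] reads as follows.

$(\mathrm P_{\lambda_s})$ Find $u\in\mathcal C$ such that
$$\int_\Omega\nabla u\cdot\nabla(v-u)\,dx-\lambda_s\int_\Omega u(v-u)\,dx+\mathcal G^0(u;v-u)\ge0\qquad\forall v\in\mathcal C.$$

Its solutions are the critical points of $f=\Phi+\psi$, where $\psi$ is the indicator function of $\mathcal C$ and
$$\Phi(u)=\tfrac12\big(\|u\|^2-\lambda_s\|u\|_2^2\big)+\mathcal G(u).$$
If $G\in C^1$, Theorem 3.1 shows that they are exactly the critical points of an unconstrained $C^1$ functional on $X$, whatever $\mathcal C$ is. For a multiplicity result with $G$ merely locally Lipschitz, assume:

$(\mathrm g_2)$ $-\frac\mu2\xi^2\le G(\xi)\le0$ for small $|\xi|$, where $0\le\mu<\lambda_{s+1}-\lambda_s$.

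$(\mathrm g_3)$ Either $\mathcal C$ is bounded, or $G_1(\xi):=G(\xi)-\frac12(\lambda_s-\lambda_1)\xi^2\to+\infty$ as $|\xi|\to+\infty$.

These conditions allow resonance at $\lambda_s$ near zero and at $\lambda_1$ near infinity.

**Theorem 5.2** *If $(\mathrm g_1)$–$(\mathrm g_3)$ hold and $\mathcal C$ contains a neighbourhood of 0 in $X_2$, then $(\mathrm P_{\lambda_s})$ has at least two nonzero solutions.*

*Proof* We first show that the sublevel sets of $f$ are bounded. This is clear if $\mathcal C$ is bounded. Otherwise $G_1$ is bounded below, and
$$\Phi(u)=\tfrac12\big(\|u\|^2-\lambda_1\|u\|_2^2\big)+\int_\Omega G_1(u)\,dx .$$
Suppose that $f(u_n)$ is bounded above and $\|u_n\|\to+\infty$. Then the components of $u_n$ orthogonal to $\varphi_1$ are bounded. Hence $|u_n|\to+\infty$ a.e. along a subsequence, and Fatou's lemma gives a contradiction. Since $\Phi$ is bounded on bounded sets, $f$ is also bounded below.

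Along a subsequence, a Palais–Smale sequence thus converges to some $u\in\mathcal C$, weakly in $X$ and strongly in $L^p(\Omega)$. By $(\mathrm g_1)$, $|\mathcal G^0(u_n;u-u_n)|\le c\|u-u_n\|_p\to0$. Taking $z=u$ in (2) gives $\limsup\|u_n\|\le\|u\|$, so (PS) holds.

By $(\mathrm g_1)$ and $(\mathrm g_2)$ we have $G(\xi)\ge-\frac\mu2\xi^2-c|\xi|^p$ on $\mathbb R$. Hence, for small $u\in X_1$,
$$f(u)\ge\frac12\Big(1-\frac{\lambda_s+\mu}{\lambda_{s+1}}\Big)\|u\|^2-c'\|u\|^p\ge0.$$
Small elements of $X_2$ lie in $\mathcal C$ and are uniformly small on $\Omega$, so $f\le0$ at these points by $(\mathrm g_2)$. If $\inf f=0$, they are all minimum points, hence solutions. If $\inf f<0$, Theorem 5.1 applies. □

*Example 5.1* Let $0<\mu<\lambda_{s+1}-\lambda_s$ and
$$G(\xi)=-\frac\mu2\min\{\xi^2,1\}+\frac{\lambda_s-\lambda_1}2(\xi^2-1)^++(|\xi|-1)^+.$$
Theorem 5.2 applies to the obstacle constraint $\mathcal C=\{u\ge-1\}$ and to the gradient constraint $\mathcal C=\{|\nabla u|\le1\}$. Both sets have empty interior in $H_0^1(\Omega)$, and neither contains $X_2$.
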